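# SGDA with shuffling, without a variance bound: tight rates and divergence on quadratic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for stochastic gradient descent-ascent with random reshuffling (SGDA-RR) under Polyak-Łojasiewicz (PŁ) conditions assume a global bound on the variance of the component gradients. This bound fails even on the quadratic games used to test the method. We determine what happens without it. For nonconvex-PŁ objectives, the leading term of the gradient complexity changes from $\sqrt n\,\varepsilon^{-3}$ to $\sqrt n\,\varepsilon^{-4}$. We prove a matching lower bound for constant step sizes, and show that with-replacement SGDA needs $\Omega(\varepsilon^{-6})$. For primal-PŁ-PŁ objectives, the rate $\tilde O(1/(nK^2))$ after $K$ epochs survives if the step sizes are tuned to $K$. With fixed step sizes, however small, SGDA-RR can diverge exponentially on a game that with-replacement SGDA solves exactly. For quadratic games whose components are convex in the minimization variable, we characterize when small steps lead to divergence, and we prove that epoch-wise alternation always prevents it.

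## 1 Introduction

Consider the finite-sum minimax problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x;y):=\frac1n\sum_{i=1}^n f_i(x;y).\tag{1}$$
Stochastic gradient descent-ascent (SGDA) picks one component at a time, descends in $x$, and ascends in $y$. Under random reshuffling (RR), each epoch visits all components in a fresh random order. Cho and Yun (2023) proved that SGDA-RR improves on the known with-replacement rates when $-f$ is PŁ in $y$. Besides smoothness, their theorems require constants $A_0,B_0$ such that
$$\frac1n\sum_{i=1}^n\|\nabla_jf_i(z)-\nabla_jf(z)\|^2\le A_0\|\nabla_jf(z)\|^2+B_0\quad\text{for all } z=(x;y),\ j\in\{1,2\}.\tag{BV}$$

In minimization, such a hypothesis is largely a convenience. If the components are smooth and bounded below, their gradient variance is controlled by the objective value. This suffices for the $\varepsilon^{-3}$ complexity of RR (Mishchenko et al., 2020).

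Games have no such control. The components
$$f_\pm(x;y)=\pm xy-\tfrac12y^2\tag{2}$$
are convex in $x$ and strongly concave in $y$, and they share a saddle point. Every point $(x;0)$ solves their average, yet the gradient variance there is $x^2$. The same obstruction occurs in almost every game of the family on which Cho and Yun run their experiments (Section 6). We therefore ask:

> *What does SGDA with shuffling guarantee when the components are smooth but their gradient variance is unbounded?*

### 1.1 Summary of our contributions

We treat both simultaneous and alternating updates. In this summary we display only the dependence on $n$, $\varepsilon$ and the number of epochs $K$.

- For **nonconvex-PŁ** objectives, SGDA-RR reaches $\varepsilon$-stationarity after $O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-4})$ gradient evaluations, with no variance assumption (Theorem 1). For **primal-PŁ-PŁ** objectives, it keeps the rate $\tilde O(1/(nK^2))$ (Theorem 2).
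- The term $\sqrt n\,\varepsilon^{-4}$ is **tight** for constant step sizes, even if every component is strongly-convex-strongly-concave and the initial variance is zero. With-replacement SGDA needs $\Omega(\varepsilon^{-6})$ evaluations on the same class (Theorem 3).
- At fixed step sizes the comparison can reverse. On (2), with-replacement SGDA converges linearly almost surely, while SGDA-RR **diverges exponentially** (Proposition 4).
- This divergence is typical of quadratic games with non-unique solutions when the step size ratio is large (Theorem 5). For components convex in $x$, it occurs exactly when the variance is unbounded on the solution set, and **epoch-wise alternation removes it** (Theorem 6).

## 2 Problem setup

### 2.1 Notation

We write $z=(x;y)$, and $\nabla_1,\nabla_2$ for the gradients in $x$ and $y$. Vector norms are Euclidean unless stated otherwise. The step sizes are $\alpha,\beta>0$, with ratio $r=\beta/\alpha$. Epoch $k\ge0$ has iterates $z_0^k,\dots,z_n^k$. We abbreviate $z^k=z^k_0$, so that $z^{k+1}=z_n^k$. The gradient variance at $z$ is
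$$\sigma^2(z):=\frac1n\sum_{i=1}^n\|\nabla f_i(z)-\nabla f(z)\|^2,\qquad \sigma_0:=\sigma(z^0).$$

### 2.2 Algorithms: step-wise and epoch-wise shuffling

In each epoch, **simSGDA-RR** and **altSGDA-RR** draw a fresh uniform permutation $\pi$. For $t=1,\dots,n$ they set
$$x_t=x_{t-1}-\alpha\nabla_1f_{\pi(t)}(x_{t-1};y_{t-1}),\qquad y_t=y_{t-1}+\beta\nabla_2f_{\pi(t)}(x';y_{t-1}),$$
with $x'=x_{t-1}$ and $x'=x_t$, respectively. We call these the *step-wise* methods. Their with-replacement versions use independent uniform indices, and we count $n$ steps as an epoch.

The *epoch-wise* method **AGDA-RR** (Das et al., 2022) makes a shuffled pass in $x$ with $y$ frozen at $y_0$. It then makes a shuffled pass in $y$ with $x$ frozen at $x_n$.

### 2.3 Assumptions and definitions

**Assumption 1 (Component smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Nonconvex-PŁ).** The maximum $\Phi(x)=\max_yf(x;y)$ is attained for every $x$, and $\Phi^*=\inf\Phi$ is finite. Moreover, $\|\nabla_2f(x;y)\|^2\ge2\mu_2(\Phi(x)-f(x;y))$ everywhere.

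**Assumption 3 (Primal PŁ).** $\|\nabla\Phi(x)\|^2\ge2\mu_1(\Phi(x)-\Phi^*)$ everywhere.

We may take $0<\mu_j\le L$, and we put $\kappa_j=L/\mu_j$. An objective satisfying Assumptions 2 and 3 is *primal-PŁ-PŁ*. These are the assumptions of Cho and Yun with (BV) deleted.

## 3 Main results

### 3.1 Potential function and distance traveled

We use the potential of Cho and Yun, which goes back to Yang et al. (2020):
$$V(z):=4(\Phi(x)-\Phi^*)+(\Phi(x)-f(x;y)),\qquad\Delta:=V(z^0).$$
As (2) shows, $V$ does not control $\sigma$. The decrease of $V$ does control how far the iterates travel, and $\sigma$ is $L$-Lipschitz. A larger variance in turn permits more travel. This feedback stays bounded when $n^{3/2}L^2\beta^2K$ is small, which leads to the step size cap
$$\bar\beta:=\min\left\{\frac1{10nL},\ \frac1{3Ln^{3/4}\sqrt K}\right\}.$$

### 3.2 Main theorems: upper bounds without a variance assumption

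Both theorems hold for simSGDA-RR, altSGDA-RR and AGDA-RR. The proofs are in Appendix B.

**Theorem 1 (Nonconvex-PŁ).** *Suppose Assumptions 1 and 2 hold. Let $r\ge14\kappa_2^2$ and*
$$\beta=\min\Big\{\bar\beta,\ \big(\Delta/(L^2\sigma_0^2n^2K)\big)^{1/3}\Big\},$$
*where the second entry is omitted if $\sigma_0=0$. Then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(x^k)\|^2\le\frac{20rL\Delta}{K}+22r\left(\frac{L^2\sigma_0^2\Delta^2}{nK^2}\right)^{1/3}+\frac{6rL\Delta}{n^{1/4}\sqrt K}.$$

**Upper bound on gradient complexity.** The left side is at most $\varepsilon^2$ after
$$nK=O\left(\frac{nrL\Delta}{\varepsilon^2}+\frac{\sqrt n\,r^{3/2}L\Delta\sigma_0}{\varepsilon^3}+\frac{\sqrt n\,r^2L^2\Delta^2}{\varepsilon^4}\right)$$
evaluations. The first two terms are those of Cho and Yun, with the variance at the initial point in place of a global bound. The third is the cost of dropping (BV).

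**Theorem 2 (Primal-PŁ-PŁ).** *Suppose Assumptions 1–3 hold. Let $r\ge14\kappa_2^2$, $\ell=\log(nK^2)$ and $\beta=2r\ell/(\mu_1nK)$. If $K\ge\max\{2,\ 20r\kappa_1\ell,\ 36(r\kappa_1\ell)^2/\sqrt n\}$, then*
$$\mathbb E V(z^K)\le\frac1{nK^2}\left[\Delta+160\,r^3\kappa_1^2\ell^2\left(\frac{\sigma_0^2}{\mu_1}+8r\kappa_1^2\ell\Delta\right)\right].$$

**Remark on the horizon.** Under (BV) and Assumption 3, a small fixed step size keeps $\mathbb EV(z^k)$ bounded forever. In Theorem 2 the step size shrinks with $K$. Section 6 shows that, without (BV), the step-wise methods have no guarantee that is uniform in time.

## 4 Comparison with related works

### 4.1 Comparison with the with-replacement setting

Assumption 1 gives $\sigma(z)\le\sigma_0+L\|z-z^0\|$. This is the Blum–Gladyshev growth condition, studied for convex and convex-concave problems by Alacaoglu et al. (2025).

For nonconvex minimization under this condition, Fazla et al. (2026) prove oracle lower bounds of order $\varepsilon^{-6}$, and of order $\varepsilon^{-4}$ under mean-square smoothness. Theorem 3 has the same exponents, and it likewise exploits travel into a region of high variance. It does not follow from oracle bounds, because for fixed $n$ a full-batch method solves (1) in $O(\varepsilon^{-2})$ evaluations. Ha (2026) proves lower bounds for nonconvex-PŁ SGDA with independent samples of bounded variance.

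### 4.2 Comparison with other works on shuffling

Guarantees without a global variance bound are known for strongly monotone games (Das et al., 2022), and for shuffled extragradient on monotone problems (Emmanouilidis et al., 2024). The PŁ results of Das et al. and of Cho and Yun both use such a bound. Our one-epoch estimate follows Cho and Yun. The additional step is to keep a displacement term that they discard and use it to bound the variance.

Our lower bound uses balanced signs and a quadratic with two different curvatures. These devices come from Safran and Shamir (2020) and Rajput et al. (2020). In our construction the noise level is generated by the trajectory and feeds back into it.

Chae et al. (2024) show that shuffled extragradient can diverge on monotone problems, and Yoon and Loizou (2026) give a divergence example for same-sample extragradient. On general monotone problems, full-batch gradient descent-ascent (GDA) can itself fail. It converges linearly on every game in Section 6.

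Shuffled SGD is known to drift toward smaller gradient variance (Smith et al., 2021; Beneventano, 2023). Rosca et al. (2021) study the discretization drift of GDA in two-player games. We use the same kind of second-order expansion, together with an invariant cone that makes it valid for infinite time.

### 4.3 Comparison with the deterministic setting

Full-batch GDA needs $O(nrL\Delta/\varepsilon^2)$ component gradients (Cho and Yun, 2023). As under (BV), the bound for shuffling does not improve on this. Our results concern the behavior of the single-sample methods.

## 5 Lower bound for SGDA with and without replacement

**Theorem 3 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $L,\Delta>0$, let $n$ be even, let $K\ge\max\{4,\sqrt n\}$, and let $0<\alpha\le\beta\le1/L$. Fix simultaneous or alternating updates, and a sampling scheme. Then there are a game on $\mathbb R^2\times\mathbb R$ and an initial point such that:*

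- *Assumptions 1 and 2 hold with $\kappa_2\le\kappa_0$, and $V(z^0)=\Delta$, $\sigma_0=0$;*
- *each $f_i$ is strongly-convex-strongly-concave, and $\max_yf_i(x;y)\ge\Phi^*$ for all $x$;*
- *the iterates satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(x^k)\|^2\ge\begin{cases}cL\Delta\,n^{-1/4}K^{-1/2}&\text{with RR},\\[2pt] cL\Delta\,(nK)^{-1/3}&\text{with replacement}.\end{cases}$$

The proof is in Appendix C. Take $\kappa_2=\kappa_0$ and $\sigma_0=0$. For the values of $n$ and $K$ above, Theorems 1 and 3 identify the worst-case rate of SGDA-RR with the best constant step sizes $\alpha\le\beta\le1/L$ as
$$\Theta\big(L\Delta\,n^{-1/4}K^{-1/2}\big).$$
The second item of Theorem 3 shows that lower bounds on the components' own primal functions do not restore the $\varepsilon^{-3}$ complexity. This is in contrast with minimization.

Shuffling beats with-replacement sampling once $K\gg\sqrt n$. Cho and Yun conjecture in their Appendix F that the nonconvex-PŁ speed-up is due to shuffling and not to component smoothness. Theorems 1 and 3 prove this for the class without (BV).

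## 6 Quadratic games with fixed step sizes

We now fix the step sizes and let $k\to\infty$. The proofs are in Appendix D.

**Proposition 4 (Two components).** *Consider (2) with $4\alpha\le\beta\le1/4$, $x^0\ne0$ and $|y^0|\le|x^0|/2$. The following hold for both simultaneous and alternating updates.*

1. *With replacement, the iterates converge linearly to $(0;0)$ almost surely.*
2. *With any sequence of permutations, $|x^k|\ge(1+\alpha\beta/3)^k|x^0|$ and $|y^k|+|y^{k+1}|\ge\beta^2|x^k|$. In particular, $V(z^k)=(y^k)^2/2$ is unbounded.*

To see how general this is, consider the test problems of Cho and Yun:
$$f_i(x;y)=\tfrac12x^\top A_ix+x^\top B_iy-\tfrac12y^\top C_iy+u_i^\top x-v_i^\top y.\tag{3}$$
The components are $L$-smooth, $A_i$ and $C_i$ are symmetric, and $\sum_iu_i=\sum_iv_i=0$. The averaged matrices satisfy $C\succeq\mu_2I$ and $M:=A+BC^{-1}B^\top\succeq0$. These games are primal-PŁ-PŁ, with solution set
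$$\mathcal N=\{(x;C^{-1}B^\top x):Mx=0\}.$$
Put $\Gamma=0$ if $\mathcal N=\{0\}$, and otherwise
$$\Gamma:=\frac1{\dim\mathcal N}\max\left\{\frac1n\sum_{i=1}^n\|B_i^\top x-C_iy\|^2:\ (x;y)\in\mathcal N,\ \|x\|=1\right\}.$$
Thus $\Gamma>0$ exactly when the variance of the $y$-gradients is unbounded on $\mathcal N$. In that case (BV) fails.

**Theorem 5 (Divergence).** *Let $\Gamma>0$ and $r\ge14\kappa_2^2$. Suppose that either $r\ge70\kappa_2^2L^2/\Gamma$ or every $A_i\succeq0$. Then there is $\beta_0>0$ such that, for all $\beta\le\beta_0$, every sequence of permutations, and Lebesgue-almost every $z^0$, both step-wise methods satisfy*
$$\|z^k\|\ge e^{n\alpha\beta\Gamma k/3}\ \text{ for all large }k,\qquad\max_{0\le t\le n}V(z^k_t)\ge e^{n\alpha\beta\Gamma k/2}\ \text{ for infinitely many }k.$$

**Theorem 6 (Stability).** *Let every $A_i\succeq0$ and $r\ge14\kappa_2^2$. There are $\beta_0,C_0>0$ such that, for all $\beta\le\beta_0$, all permutations, and every $z^0$, the iterates of AGDA-RR are bounded and*
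$$\limsup_{k\to\infty}V(z^k)\le C_0\beta^2(1+\|z^0\|^2).$$
*The same holds for both step-wise methods if $\Gamma=0$.*

The constants $\beta_0$ and $C_0$ depend on the game and on $r$. For components convex in $x$, the two theorems give an exact criterion. At small step sizes, step-wise shuffling is stable if and only if $\Gamma=0$, whereas epoch-wise shuffling is always stable.

**Remark on genericity.** Cho and Yun choose a singular $M$, sample the $B_i$ at random, and adjust the $A_i$ to match. Fix the $C_i$ and a nonzero $x\in\ker M$. Then $\Gamma=0$ forces $(B_i^\top x)_i$ into the subspace $\{(C_iy)_i:y\in\mathbb R^{d_y}\}$, which is proper for $n\ge2$. Hence $\Gamma>0$ for almost every choice of the $B_i$.

**Remark on the mechanism.** Along $\mathcal N$, an epoch pulls the iterate toward smaller variance of the $x$-gradients, with strength $\alpha^2$. Because both players use the same component at each step, it also pushes the iterate toward *larger* variance of the $y$-gradients, with strength $\alpha\beta$; see (10). A large ratio $r$, which the convergence theory calls for, favors the second effect. The growth is of second order in the step sizes, while the initial convergence is of first order. A short experiment can therefore show only convergence followed by a plateau.

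## 7 Conclusion

Without a variance bound, SGDA-RR tuned to its horizon has complexity of order $\sqrt n\,\varepsilon^{-4}$ on nonconvex-PŁ problems, and it keeps its fast rate on primal-PŁ-PŁ problems. Run indefinitely at fixed step sizes, it can diverge where with-replacement sampling and epoch-wise alternation are stable.

Our lower bound covers constant step sizes and bounded $\kappa_2$. The sharp dependence on $\kappa_2$ and the possible benefit of varying step sizes remain open.

## Appendix A. Technical propositions

**Proposition 7** (Karimi et al., 2016; Nouiehed et al., 2019; see Cho and Yun, Propositions 7 and 9). *Under Assumptions 1 and 2, $\Phi$ is $L(1+\kappa_2)$-smooth, and $\nabla\Phi(x)=\nabla_1f(x;y^*)$ for every maximizer $y^*$ of $f(x;\cdot)$. Every $y$ is within distance $\|\nabla_2f(x;y)\|/\mu_2$ of a maximizer. Consequently,*
$$\|\nabla\Phi(x)-\nabla_1f(x;y)\|\le\kappa_2\|\nabla_2f(x;y)\|.$$

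**Proposition 8 (Sampling).**

1. *If $w_1,\dots,w_n$ sum to zero, $n\ge2$, and $\pi$ is a uniform permutation, then*
$$\mathbb E\Big\|\sum_{j\le t}w_{\pi(j)}\Big\|^2=\frac{t(n-t)}{n-1}\cdot\frac1n\sum_i\|w_i\|^2.$$
2. *Sample repeatedly from $n/2$ signs $+1$ and $n/2$ signs $-1$, by RR or with replacement. The sum $S$ of any $\ell$ consecutive samples satisfies $\mathbb E|S|\ge\sqrt\ell/7$, provided $\ell\le n/2$ in the RR case.*

*Proof.* Part 1 is Lemma 1 of Mishchenko et al. (2020).

For part 2, first suppose the samples are independent or lie in one epoch. Then $\mathbb ES^2\ge\ell/2$. Also $\mathbb ES^4\le3\ell^2$, since sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{\ell/24}.$$
If the samples span two epochs, the two parts are independent and centered. By Jensen's inequality we may keep only the longer part, which gives $\sqrt{\ell/48}$. ∎

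**Proposition 9.** *Let $\Lambda_k$, for $k$ in an infinite set of positive integers, be affine maps on $\mathbb R^d$ whose linear parts have norms $\lambda_k>0$. For almost every $z$, we have $\|\Lambda_kz\|\ge\lambda_k/k^2$ for all large $k$ in that set.*

*Proof.* Projecting on a top left singular vector shows that the inequality can fail only in a slab of width $2/k^2$. Within any ball, these slabs have summable volumes. Apply the Borel–Cantelli lemma. ∎

## Appendix B. Proofs of the upper bounds

Put $a=n\alpha$ and $b=n\beta$. Let $\mathbb E_k$ denote expectation conditional on the history up to $z^k$.

### B.1 A recurrence inequality for one epoch

**Lemma 10.** *Suppose Assumptions 1 and 2 hold, $r\ge14\kappa_2^2$, and $Lb\le1/10$. All three shuffling methods satisfy*
$$\mathbb E_kV(z^{k+1})\le V(z^k)-a\|\nabla\Phi(x^k)\|^2-\frac b{40}\|\nabla_2f(z^k)\|^2-\frac{\mathbb E_k\|z^{k+1}-z^k\|^2}{4b}+\frac{5L^2b^3}{n}\sigma^2(z^k).\tag{4}$$
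*If Assumption 3 also holds, then*
$$\mathbb E_kV(z^{k+1})\le\Big(1-\frac{\mu_1a}2\Big)V(z^k)+\frac{5L^2b^3}n\sigma^2(z^k).\tag{5}$$

*Proof.* Write $z=z^k$, $P=\nabla\Phi(x)$, $p=\nabla_1f(z)$ and $q=\nabla_2f(z)$. Define $g,h$ by $z^+=z^{k+1}=(x-ag;\,y+bh)$, and let $e=(e_1;e_2)=(g-p;\,h-q)$. Smoothness and polarization give, as in Lemma 16 of Cho and Yun,
$$\Phi(x^+)-\Phi(x)\le-\tfrac a2\|P\|^2+a\|P-p\|^2+a\|e_1\|^2-\tfrac a2\big(1-L(1+\kappa_2)a\big)\|g\|^2,$$
$$f(z)-f(z^+)\le\tfrac a2\big(\|p\|^2-\|e_1\|^2+(1+La)\|g\|^2\big)-\tfrac b2\big(\|q\|^2-\|e_2\|^2+(1-Lb)\|h\|^2\big).$$
Add five times the first inequality to the second. Use $\|P-p\|\le\kappa_2\|q\|$, $\|p\|^2\le2\|P\|^2+2\kappa_2^2\|q\|^2$ and $14\kappa_2^2a\le b$. The result is
$$V(z^+)-V(z)\le-\tfrac32a\|P\|^2-\tfrac b{14}\|q\|^2-\tfrac1{4b}\|z^+-z\|^2+\tfrac b2\|e\|^2.\tag{6}$$

Let $D^2=\max_{t\le n}\mathbb E_k\|z_t^k-z\|^2$. In all three methods, an $x$-gradient is evaluated at mean squared distance at most $D^2$ from $z$, and a $y$-gradient at mean squared distance at most $2D^2$. So the pair of gradients used at step $t$ differs from its value at $z$ by at most $3L^2D^2$ in mean square. In particular, $\mathbb E_k\|e\|^2\le3L^2D^2$.

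Minkowski's inequality and Proposition 8 give
$$D\le\big(a^2\|p\|^2+b^2\|q\|^2\big)^{1/2}+\frac{b\,\sigma(z)}{\sqrt n}+\sqrt3\,LbD.$$
Since $Lb\le1/10$, it follows that $D^2\le3\big(a^2\|p\|^2+b^2\|q\|^2+b^2\sigma^2(z)/n\big)$. Therefore
$$\tfrac b2\,\mathbb E_k\|e\|^2\le0.01\,a\|P\|^2+0.046\,b\|q\|^2+5L^2b^3\sigma^2(z)/n.$$
Substituting in (6) proves (4).

For (5), note that $a\|P\|^2\ge\frac{\mu_1a}2\cdot4(\Phi-\Phi^*)$ and $\frac b{40}\|q\|^2\ge\frac{b\mu_2}{20}(\Phi-f)\ge\frac{\mu_1a}2(\Phi-f)$. ∎

### B.2 Bounding the variance along the trajectory

**Lemma 11.** *Suppose Assumptions 1 and 2 hold, $r\ge14\kappa_2^2$, and $\beta\le\bar\beta$. Then*
$$\bar\sigma^2:=\max_{k\le K}\mathbb E\sigma^2(z^k)\le4\sigma_0^2+16L^2bK\Delta.$$

*Proof.* There are finitely many possible trajectories, so $\bar\sigma$ is finite. Summing (4) and using $V\ge0$ gives
$$\sum_{k<K}\mathbb E\left[a\|\nabla\Phi(x^k)\|^2+\frac{\|z^{k+1}-z^k\|^2}{4b}\right]\le\Delta+\frac{5KL^2b^3\bar\sigma^2}n.\tag{7}$$
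By Cauchy–Schwarz, $\mathbb E\|z^k-z^0\|^2$ is at most $4bK$ times the right side.

Subtracting the mean from $n$ vectors is an orthogonal projection, so $\sigma$ is $L$-Lipschitz. Hence
$$\bar\sigma^2\le2\sigma_0^2+8L^2bK\Delta+\frac{40(KL^2b^2)^2}n\,\bar\sigma^2.$$
The cap on $\beta$ gives $KL^2b^2\le\sqrt n/9$, so the last coefficient is below $1/2$. ∎

### B.3 Convergence rates

*Proof of Theorem 1.* Insert Lemma 11 into (7) and use $80(KL^2b^2)^2/n\le1$. This gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2\le\frac{2r\Delta}{bK}+\frac{20rL^2b^2\sigma_0^2}n.$$
Here $b$ is the minimum of $1/(10L)$, $n^{1/4}/(3L\sqrt K)$ and $(n\Delta/(L^2\sigma_0^2K))^{1/3}$. Bound $1/b$ by the sum of their reciprocals, and $b^2$ by the square of the third. ∎

*Proof of Theorem 2.* The conditions on $K$ ensure $\beta\le\bar\beta$. Unrolling (5) gives
$$\mathbb EV(z^K)\le e^{-\mu_1aK/2}\Delta+\frac{10rL^2b^2\bar\sigma^2}{\mu_1n}.$$
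Substitute $b=2r\ell/(\mu_1K)$ and apply Lemma 11. ∎

## Appendix C. Proof of the lower bound

The hard game has three coordinates. The first travels toward a distant minimizer, and its position sets the noise level in $y$. Unequal curvatures on the two sides of $y=0$ turn this noise into a bias. A second minimization coordinate records the bias in $\nabla\Phi$.

### C.1 Reduction and construction

Let $\delta>0$ be a small absolute constant. In this appendix, $c$ and $C$ denote positive absolute constants that do not depend on $\delta$, and $c_\delta>0$ depends only on $\delta$.

We construct $3$-smooth games that are $\frac12$-strongly concave in $y$, for step sizes $\alpha\le\beta\le\delta$. This suffices. For general $L$, take the game for step sizes $\delta L\alpha,\delta L\beta$ and initial potential $\Delta/(\delta L)$, and multiply it by $\delta L$. This gives $\kappa_0=2/\delta$.

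Put $T=nK$. Let $m=\min\{n,1/\beta\}$ under RR, and $m=1/\beta$ with replacement. We will find a game on which the average squared gradient is at least
$$c_\delta\,\Delta\max\big\{\min\{1,1/(\alpha T)\},\ \beta\sqrt m\big\}.\tag{8}$$

This implies the theorem. Under RR, let $\beta_*=n^{-3/4}K^{-1/2}$, which is at most $1/n$. If $\beta\le\beta_*$, the first entry of the maximum is at least $n^{-1/4}K^{-1/2}$. If $\beta\ge\beta_*$, the second entry is, because $\beta\sqrt m$ increases with $\beta$. With replacement, argue in the same way with $\beta_*=T^{-2/3}$.

Call the minimization variables $(x,u)$ and start at the origin. Let $\psi(y)=y^2/2+y|y|/4$, so that $\psi'(y)=y+|y|/2$. Consider
$$f_i(x,u;y)=\tfrac\nu2(x-R)^2+\tfrac12u^2+\delta uy+\theta\xi_ixy-\psi(y),\qquad2\nu R^2=\Delta,$$
where half of the $\xi_i$ equal $1$ and half equal $-1$.

For $0<\nu\le1$ and $\theta^2\le\delta$, this game has the stated smoothness and concavity. It also has $\sigma_0=0$, $\Phi^*=0$, $V(z^0)=\Delta$ and $f_i(x,u;0)\ge0$. The best response has the sign of $u$, so $|\partial_u\Phi|\ge|u|$.

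First take $\theta=0$ and $\nu=\min\{1,1/(2\alpha T)\}$. Then $|x-R|\ge R/2$ throughout the run, so $\|\nabla\Phi\|^2\ge\nu\Delta/8$. This gives the first entry of (8). It also gives the second if $T\alpha\beta\sqrt m<1$, since $\beta\sqrt m\le\sqrt\beta\le1$.

From now on assume $T\alpha\beta\sqrt m\ge1$. Then
$$1/T\le\beta^2\sqrt m,\qquad\beta T\ge\alpha T\ge\delta^{-1/2}.\tag{9}$$
Choose
$$\nu=\frac1{\alpha T},\qquad\theta^2=\frac\delta{T\alpha\beta\sqrt m},\qquad\rho:=\beta\theta\sqrt m\,R.$$
Note that $\rho^2=\delta\beta\sqrt m\,\Delta/2$.

Number all steps consecutively, and let $s_t$ be the sign sampled at step $t$. The updates are
$$\begin{aligned}x_t&=x_{t-1}+(R-x_{t-1})/T-\alpha\theta s_ty_{t-1},\\ u_t&=(1-\alpha)u_{t-1}-\alpha\delta y_{t-1},\\ y_t&=(1-\beta)y_{t-1}+\beta\big(-\tfrac12|y_{t-1}|+\theta s_tx_{t-1}+e_t\big).\end{aligned}$$
Here $e_t=\delta u_{t-1}$ for simultaneous updates, and $e_t=\delta u_t+\theta s_t(x_t-x_{t-1})$ for alternating updates.

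### C.2 Bounding the noise terms

Write $\|X\|_2=(\mathbb EX^2)^{1/2}$. Call a process $(v_t)$, adapted to the samples, *$W$-slow* if $\|v_t\|_2\le W$ and $\|v_t-v_{t-1}\|_2\le W/T$ for all $t\le T$. Define
$$\mathcal F_t[a_j]:=\beta\sum_{j=1}^t(1-\beta)^{t-j}a_j.$$

**Lemma 12.** *If $v$ is $W$-slow and $I$ is an interval of steps, then*
$$\Big\|\sum_{j\in I}s_jv_{j-1}\Big\|_2\le C(1+\beta|I|)\sqrt m\,W,\qquad\big\|\mathcal F_t[s_jv_{j-1}]\big\|_2\le C\beta\sqrt m\,W.$$

*Proof.* For the first bound, splitting $I$ reduces us to $|I|\le2/\beta$. With replacement, the terms are orthogonal and the bound follows.

Under RR, replace $v_{j-1}$ by its value at the start of the epoch containing step $j$. The total error is at most $2W/(\beta K)$. We claim that $1/(\beta K)\le\sqrt m$. If $m=1/\beta$, this follows from $K\ge\sqrt n\ge\sqrt m$. If $m=n$, then (9) gives $1/(\beta K)=n/(\beta T)\le n\beta\sqrt m\le\sqrt m$.

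After the replacement, complete epochs contribute zero. At most two incomplete pieces remain, each of length at most $2m$. In each piece the signs are independent of the coefficient, so Proposition 8 bounds its norm by $\sqrt{2m}\,W$.

For the second bound, apply the first to the identity
$$\mathcal F_t[a_j]=\beta^2\sum_{l\ge1}(1-\beta)^{l-1}\sum_{\max\{t-l,0\}<j\le t}a_j,$$
and use $\beta^2\sum_{l\ge1}(1-\beta)^{l-1}(1+\beta l)=2\beta$. ∎

### C.3 From noise to bias

*Step 1: $y$ is at most of order $\rho$.* Let $Y=\max_{t\le T}\|y_t\|_2$. Write $x_t=x_t^\circ+w_t$, where $x_t^\circ=R(1-(1-1/T)^t)$ is deterministic and $R$-slow. Since
$$w_t=(1-1/T)w_{t-1}-\alpha\theta s_ty_{t-1},$$
the process $w$ is $W$-slow with $W=2T\alpha\theta Y$. By the choice of $\theta$, we have $\beta\theta\sqrt m\,W=2\delta Y$.

Also $\|u_t\|_2\le\delta Y$, so (9) gives
$$\|e_t\|_2\le\delta^2Y+\theta(R+W)/T\le C\delta(\rho+Y).$$
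Unrolling the update of $y$ yields
$$y_t=-\tfrac12\mathcal F_t[|y_{j-1}|]+\theta\mathcal F_t[s_jx^\circ_{j-1}]+\theta\mathcal F_t[s_jw_{j-1}]+\mathcal F_t[e_j].\tag{$\star$}$$
Lemma 12 now gives $Y\le Y/2+C\rho+C\delta Y$. For small $\delta$, we conclude that $Y\le C\rho$. The last two terms of $(\star)$ then have norm at most $C\delta\rho$.

*Step 2: $y$ fluctuates.* Let $\ell=\lceil\delta m\rceil$. Then $\beta\ell\le2\delta$, and $\ell\le n/2$ under RR. For $T/4\le t\le T-\ell$, we have $x_t^\circ\ge R/5$ and
$$\Big\|y_{t+\ell}-y_t-\beta\theta x_t^\circ\sum_{j=t+1}^{t+\ell}s_j\Big\|_2\le C\delta\rho.$$
Indeed, there are three sources of error:

- the terms involving $y$ and $e$ contribute at most $C\beta\ell\rho$;
- the terms involving $w$ contribute at most $C\delta Y$, by Lemma 12;
- the variation of $x^\circ$ contributes at most $\beta\theta\ell^2R/T\le(\beta\ell)^2\rho$, by (9).

By Proposition 8, the sum of signs has expected absolute value at least $\sqrt{\delta m}/7$. For small $\delta$, therefore,
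$$\mathbb E|y_t|+\mathbb E|y_{t+\ell}|\ge c\sqrt\delta\,\rho.$$

*Step 3: $y$ is biased.* Let $t\ge T/2$. The last $\lceil1/\beta\rceil+\ell$ terms of $\mathcal F_t[|y_{j-1}|]$ each have weight at least $c\beta$. By (9), they all concern times after $T/4$. Sum Step 2 over the $\lceil1/\beta\rceil$ pairs at distance $\ell$ in this window. Each time occurs in at most two pairs, so
$$\mathbb E\,\mathcal F_t[|y_{j-1}|]\ge c\sqrt\delta\,\rho.$$
The second term of $(\star)$ has mean zero. Hence, for small $\delta$,
$$\mathbb Ey_t\le-c\sqrt\delta\,\rho\qquad(T/2\le t\le T).$$

*Step 4: the bias appears in $\nabla\Phi$.* We have $\mathbb Eu_t=-\alpha\delta\sum_{j<t}(1-\alpha)^{t-1-j}\,\mathbb Ey_j$. For $t\ge3T/4$, Steps 1 and 3 give
$$\mathbb Eu_t\ge\delta\rho\big(c\sqrt\delta-Ce^{-\alpha T/4}\big).$$
Since $\alpha T\ge\delta^{-1/2}$, this is at least $c\delta^{3/2}\rho$ for small $\delta$.

At least $K/8$ of the epochs start at such a time $t$. The average of $\mathbb E\|\nabla\Phi\|^2$ is therefore at least $c\delta^3\rho^2$, which is of order $\delta^4\beta\sqrt m\,\Delta$. This proves (8) and Theorem 3. ∎

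## Appendix D. Proofs for quadratic games

### D.1 Warm-up: proof of Proposition 4

A step with sign $s$ applies the matrix
$$M_s=\begin{pmatrix}1&-\alpha s\\ \beta s&d\end{pmatrix},$$
where $d=1-\beta$ for simultaneous updates and $d=1-\beta-\alpha\beta$ for alternating updates. In both cases $\beta\le1-d\le17\beta/16$.

*With replacement.* The ratio $w=y/x$ evolves by
$$w^+=\frac{dw+\beta s}{1-\alpha sw}.$$
The interval $[-2,2]$ is invariant, because $2-\beta\le2(1-2\alpha)$. Also $\frac98|w^+|+|w|\ge\beta$, so one of any two consecutive values has $|w|\ge\beta/3$.

The increments of $\log|x|$ are bounded, with conditional mean $\frac12\log(1-\alpha^2w^2)\le-\alpha^2w^2/2$. The strong law for martingales gives $\limsup_tt^{-1}\log|x_t|\le-\alpha^2\beta^2/36$ almost surely. Since $|y|\le2|x|$, part 1 follows.

*With shuffling.* An epoch applies
$$M_{-s}M_s=\begin{pmatrix}1+\alpha\beta&-\alpha s(1-d)\\-\beta s(1-d)&d^2+\alpha\beta\end{pmatrix}.$$
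If $|y|\le|x|/2$, then
$$|x^+|\ge(1+\alpha\beta/3)|x|,\qquad|y^+|\le\big(\tfrac12-\beta+\tfrac{27}{16}\beta^2\big)|x|\le|x|/2.$$
So the cone $|y|\le|x|/2$ is invariant. Since $d^2+\alpha\beta\le1$, the second row also gives $|y^+|+|y|\ge\beta^2|x|$. ∎

### D.2 Splitting the dynamics

In the rest of this appendix, constants may depend on the game and on $r$. They do not depend on $\alpha$, $k$ or the permutations.

Let $H_i$ and $H$ be the Hessians of $f_i$ and $f$, so that $\mathcal N=\ker H$. Put $J=\operatorname{diag}(I,-rI)$, $F_i=JH_i$ and $F=JH$. Define
$$Q(z,z')=z^\top J^{-1}z'=\langle x,x'\rangle-\langle y,y'\rangle/r,\qquad Q(z)=Q(z,z).$$
On $\mathcal N$ we have $\|y\|\le\kappa_2\|x\|$, and hence $\frac{13}{14}\|x\|^2\le Q(z)\le\|x\|^2$.

The space therefore splits as $\mathcal N\oplus\mathcal W$, where $\mathcal W$ is the $Q$-orthogonal complement of $\mathcal N$. Write $z=\zeta+\omega$ accordingly, and let $\Pi z=\zeta$. The map $F$ vanishes on $\mathcal N$. Its range lies in $\mathcal W$, since $Q(\zeta,Fz)=\zeta^\top Hz=0$.

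The potential $V$ is a positive semidefinite quadratic form with kernel $\mathcal N$. We measure $\zeta$ in the norm $|\zeta|=\sqrt{Q(\zeta)}$ and $\omega$ in the norm $|\omega|=\sqrt{V(\omega)}$.

The matrix $I-n\alpha F$ is one step of simultaneous full-batch GDA. Applying (5) to the single component $f$ gives, for small $\alpha$,
$$|(I-n\alpha F)\omega|\le(1-c\alpha)|\omega|.$$

### D.3 Proof of Theorem 5

Fix the permutations. Every iterate is then an affine function of $z^0$. By Proposition 9, it suffices to bound the linear parts from below, so we set $u_i=v_i=0$.

*Step 1: the epoch map.* Write $H_iz=(g_i;h_i)$. Let $\chi=0$ for simultaneous updates and $\chi=1$ for alternating updates. A step with component $i$ applies $I-\alpha F_i+\chi\alpha^2E_i$, where $E_iz=(0;-rB_i^\top g_i)$. An epoch therefore applies
$$I-n\alpha F+\alpha^2D_\pi+O(\alpha^3),\qquad D_\pi=\sum_{t>s}F_{\pi(t)}F_{\pi(s)}+\chi\sum_iE_i.$$

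We have $Q(z,F_iF_jz)=Q(F_iz,F_jz)$. For $z\in\mathcal N$, the vectors $F_iz$ sum to zero, so
$$2\sum_{t>s}Q(F_{\pi(t)}z,F_{\pi(s)}z)=-\sum_iQ(F_iz).$$
Since $Q(F_iz)=\|g_i\|^2-r\|h_i\|^2$, we obtain, for every permutation and every $z\in\mathcal N$,
$$2Q(z,D_\pi z)=nS(z),\qquad S(z):=\frac1n\sum_i\Big(r\|h_i\|^2-\|g_i\|^2+2\chi\langle B_iy,g_i\rangle\Big).\tag{10}$$

*Step 2: $S$ has positive trace.* We claim that, on $\mathcal N$,
$$\|g_i\|^2+2|\langle B_iy,g_i\rangle|\le0.1\,r\Gamma\,Q(z).\tag{11}$$
The left side is at most $3L^2\|z\|^2\le7\kappa_2^2L^2Q(z)$. This proves (11) when $r\ge70\kappa_2^2L^2/\Gamma$. If instead every $A_i\succeq0$, then $x^\top Mx=0$ forces $B^\top x=0$ and $A_ix=0$ for all $i$. So $y=0$ and $g_i=0$, and (11) holds again.

Let $d_0=\dim\mathcal N$. Since $h_i=B_i^\top x-C_iy$, the positive semidefinite form $\frac1n\sum_i\|h_i\|^2$ has trace at least $d_0\Gamma$ with respect to $Q$ on $\mathcal N$. The trace of $S$ is therefore at least $0.9\,d_0r\Gamma$.

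*Step 3: volume grows.* By Step 1 and Appendix D.2,
$$|\omega^+|\le(1-c\alpha)|\omega|+C\alpha^2(|\zeta|+|\omega|),\qquad\zeta^+=\zeta+\alpha^2\Pi D_\pi\zeta+O(\alpha^2|\omega|+\alpha^3|\zeta|).$$
Let $c_*=4C/c$, and suppose $|\omega|\le c_*\alpha|\zeta|$. For small $\alpha$,
$$|\omega^+|\le c_*\alpha(1-c\alpha/2)|\zeta|,\qquad|\zeta^+|\ge(1-O(\alpha^2))|\zeta|.$$
So the cone $|\omega|\le c_*\alpha|\zeta|$ is invariant.

For trajectories starting in $\mathcal N$, we can thus write $\zeta^k=Z_k\zeta^0$, where $Z_k$ is invertible on $\mathcal N$ and
$$Z_{k+1}Z_k^{-1}=I+\alpha^2\Pi D_{\pi_k}|_{\mathcal N}+O(\alpha^3).\tag{12}$$
Put $\eta=n\alpha\beta\Gamma=n\alpha^2r\Gamma$. By (10) and Step 2, the logarithm of the determinant of (12) is at least $0.45\,d_0\eta-O(\alpha^3)\ge0.4\,d_0\eta$. Hence $Z_k$ has operator norm at least $e^{0.4\eta k}$. Proposition 9 gives the first assertion.

*Step 4: the potential grows.* Some vector $\zeta^0$ of a $Q$-orthonormal basis of $\mathcal N$ satisfies $Q(\zeta^k)\ge e^{0.8\eta k}/d_0$ infinitely often. The sequence $\log Q(\zeta^k)-0.6\eta k$ is then unbounded above, and it has bounded increments. So there are infinitely many $k$ with
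$$Q(\zeta^k)\ge e^{0.6\eta k}\quad\text{and}\quad Q(\zeta^{k+1})\ge e^{0.6\eta}Q(\zeta^k).$$

Fix such a $k$. For small $\alpha$, (10) and (12) give $S(\zeta^k)\ge0.5\,r\Gamma Q(\zeta^k)$. By (11), some $i$ satisfies
$$Q(F_i\zeta^k)\le-0.4\,r\Gamma\,Q(\zeta^k).$$
Since $Q\ge0$ on $\mathcal N$ and $\|F_i\zeta^k\|=O(|\zeta^k|)$, it follows that $\operatorname{dist}(F_i\zeta^k,\mathcal N)\ge c'|\zeta^k|$ for a constant $c'>0$.

All iterates of epoch $k$ equal $\zeta^k+O(\alpha|\zeta^k|)$. The step with component $i$ is therefore $-\alpha F_i\zeta^k+O(\alpha^2|\zeta^k|)$. One of its two endpoints has distance at least $c'\alpha e^{0.3\eta k}/3$ from $\mathcal N$.

Apply Proposition 9 to the affine maps that send $z^0$ to the component of that iterate orthogonal to $\mathcal N$. Since $V$ is bounded below by a positive multiple of $\operatorname{dist}(\cdot,\mathcal N)^2$, the second assertion follows. ∎

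### D.4 Proof of Theorem 6

As in Step 2 above, every element of $\mathcal N$ has the form $(w;0)$ with $B^\top w=0$ and $A_iw=0$ for all $i$. Hence
$$\langle w,\nabla_1f_i(x;y)\rangle=\langle B_i^\top w,y\rangle+\langle w,u_i\rangle.$$

In AGDA-RR, $y$ is frozen during the pass in $x$, so these terms sum to zero over an epoch. If $\Gamma=0$, then $B_i^\top w=0$ for every $i$, and they sum to zero for the step-wise methods too. In either case $\langle w,x^k\rangle$ is constant in $k$. That is, $\zeta^k=\zeta^0$.

Because the linear terms of (3) sum to zero, each method satisfies
$$z^{k+1}=(I-n\alpha F)z^k+O\big(\alpha^2(1+\|z^k\|)\big).$$
For small $\alpha$, Appendix D.2 gives
$$|\omega^{k+1}|\le(1-c\alpha/2)|\omega^k|+C\alpha^2(1+|\zeta^0|).$$
So the iterates are bounded, and $\limsup_k|\omega^k|\le2C\alpha(1+|\zeta^0|)/c$. Since $V(z^k)=|\omega^k|^2$, the theorem follows. ∎
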